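\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsfonts,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
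\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{No Implicit Bias Escapes the Squared Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few informative coordinates are concatenated with many uninformative ones, the max-margin linear predictor fits noisy labels perfectly, and asymptotically minimizes a weighted squared hinge loss on the informative coordinates. This loss can be a poor surrogate for the misclassification error. We ask whether another implicit bias would lead to a better loss, and show that if the uninformative coordinates are Gaussian, none does. We allow the interpolating predictor to be selected by an \emph{arbitrary} regularizer, which need not be convex or continuous. First, we prove that whenever the uninformative coordinates have a vanishing effect on test predictions, the data distribution affects the selection only through the same squared hinge loss. Second, with no such condition, we determine the best worst-case error that an implicit bias can achieve. For distributions with margin $\gamma$ and random label noise $p$, it is of order $\min\{1,p/\gamma^2\}$, and the max-margin predictor attains it. In particular, for arbitrarily small $p>0$ there are two distributions, mirror images of each other, such that every implicit bias is essentially no better than random guessing on one of them. This holds although a simple interpolating rule overfits benignly on both.
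\end{abstract}

\section{Introduction}

An overparameterized model can fit a noisy training set in many ways, and the one we obtain depends on the training method. This dependence is usually described by an \emph{implicit bias}: a function $\rho$ on predictors, fixed before the data is seen, such that the method returns the interpolating predictor with the smallest value of $\rho$. For linear classification, gradient descent corresponds to the Euclidean norm \citep{soudry}, and other methods correspond to other functions \citep{gunasekar}. Much of the theory of benign overfitting \citep{bartlett} fixes one such $\rho$, and asks when the resulting predictor is nearly optimal.

For the Euclidean norm, \citet{shamir} gave a particularly clean answer. Suppose the input $\bx\in\reals^d$ consists of $k$ arbitrary coordinates $\bx_{|k}$, followed by a high-dimensional part $\bx_{|d-k}$. Then the last $d-k$ coordinates of the max-margin predictor serve only to fit the noise, and the first $k$ asymptotically minimize
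\begin{equation}\label{eq:intro}
\bv~\mapsto~\E\left[\frac{[1-y\bx_{|k}^\top\bv]_+^2}{\norm{\bx_{|d-k}}^2}\right].
\end{equation}
Overfitting is therefore benign when this weighted squared hinge loss is a good surrogate. As the same paper shows, it is not always one, even for separable data with a little label noise.

In that analysis, the square in \eqref{eq:intro} comes from the Pythagorean theorem, so it appears to be a property of the Euclidean norm. This raises a question: \emph{which losses can be obtained by changing the implicit bias, and can one of them make overfitting benign where the squared hinge loss does not?} For instance, one might hope that a sparsity or description-length penalty would pay a fixed price for each memorized example, and hence minimize the misclassification error itself.

We answer this question when the high-dimensional part is Gaussian, for all functions $\rho$ at once. Informally, our results are the following.
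\begin{itemize}[leftmargin=*]
\item The squared hinge loss is universal (\thmref{thm:char}). Among predictors whose last $d-k$ coordinates have a vanishing effect at test time, minimizing $\rho$ subject to interpolation is asymptotically the problem
\[
\min_{\bv,\tau}~\tau~~:~~L(\bv)\leq\Lambda(\bv,\tau).
\]
Here $L$ is the weighted squared hinge loss, and $\Lambda$ depends on $\rho$ but not on the distribution of $(\bx_{|k},y)$. Thus an implicit bias can add a penalty on the informative coordinates, but it cannot change the loss.
\item No implicit bias tolerates label noise better than the Euclidean norm, up to constants (\thmref{thm:lower}). For every small margin $\gamma$ and noise level $p$, we construct two distributions such that every $\rho$ has excess error $\Omega(\min\{1,p/\gamma^2\})$ on one of them. The max-margin predictor has excess error $O(p/\gamma^2)$ on all such distributions. When $\gamma^2\ll p$, the lower bound approaches the error of random guessing.
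\item The obstacle is not interpolation itself. A two-step rule interpolates and overfits benignly on all of these distributions (Proposition~\ref{prop:benign}). It follows that no regularizer describes this rule, or any other rule with the same guarantee.
\end{itemize}

The main difficulty is that for a non-convex $\rho$, duality no longer tells us when an interpolating predictor exists. We replace it by a Pythagorean inequality for Gaussian width, which holds for arbitrary sets.

After setting up the model in \secref{sec:prelim}, we characterize general implicit biases in \secref{sec:general} and study label noise in \secref{sec:noise}. Open questions appear in \secref{sec:discussion}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

Besides \citet{shamir}, the closest work is \citet{zhou}. For Gaussian inputs, they bound the squared hinge loss of every interpolator in a class by the Gaussian width of the class, and deduce consistency results for the max-margin predictor. The easy half of our characterization is a bound of this type. The other half asserts that interpolators exist as soon as this bound permits, and the corresponding statements in their work rely on convexity.

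Benign overfitting for non-Euclidean norms has been studied in regression \citep{koehler,adamczak} and in classification \citep{donhauser,stojanovic}. Recently, \citet{barzilai} showed that for a broad family of norms and sub-Gaussian inputs, minimum-norm regression reduces to least squares on the informative coordinates. They also showed that this can fail for the $\ell_1$ norm with Rademacher inputs. The principle that a high-dimensional norm acts like a Euclidean one on the residuals goes back to the Dvoretzky--Milman theorem, and is not ours. These works analyze norms, and do not give a lower bound over all implicit biases. In a different direction, \citet{chen} compute the error of a typical linear interpolator in two Gaussian models. For non-linear predictors, shortest programs \citep{manoj} and minimal or random networks \citep{harel} overfit in a tempered manner, in the sense of \citet{mallinar}. Our lower bound shows that the analogous rules for linear predictors can overfit catastrophically.

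\citet{long} proved that random label noise defeats convex potential minimization, and we borrow the ``penalizer'' and ``puller'' points of their construction. \citet[Proposition~2]{shamir} adapts it to the squared hinge loss, with a noise level equal to the margin. \citet{bendavid} showed that the quadratic dependence on $1/\gamma$ is inherent to this loss under worst-case noise. These results start from an explicit convex loss, whereas we assume neither a loss nor convexity. Other limits on explaining learning by a regularizer were proved by \citet{dauber} for stochastic convex optimization, and by \citet{vardi} for ReLU networks.

Our technical tool concerns the intersection of a set with random halfspaces. Necessary conditions in terms of Gaussian width originate with \citet{gordon}. For the discrete cube and a large margin, the threshold follows from \citet{stojnic} and \citet{li}. Exposing the halfspaces one at a time is a familiar strategy for the cube \citep{talagrand,nakajima}, where one tracks the number of surviving points. We track their Gaussian width instead.

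\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} For $\bw\in\reals^d$, we call the first $k$ coordinates $\bw_{|k}$ its \emph{head}, and the remaining coordinates $\bw_{|d-k}$ its \emph{tail}. We write $[a]_+=\max\{a,0\}$, applied entrywise to vectors. The Euclidean norm is $\norm{\cdot}$, and $\norm{\cdot}_{L^q}$ is the $L^q$ norm of a random variable. ``With high probability'' means with probability tending to $1$ as $d\to\infty$.

\textbf{The data model.} We use the model of \citet{shamir} with a conditionally Gaussian tail, as in Examples 1 and 2 of that paper.

\begin{assumption}\label{as:model}
The triple $(\bx_{|k},s,y)\in\reals^k\times(0,\infty)\times\{-1,+1\}$ has a fixed distribution, under which $\norm{\bx_{|k}}$, $s$ and $1/s$ are bounded. For each $d$, $\bx_{|d-k}=s\,\Sigma_d^{1/2}\bg$, where $\bg$ is an independent standard Gaussian vector and $\Sigma_d$ is positive semidefinite with trace $1$. The training set consists of $m=m_d\to\infty$ i.i.d.\ examples.
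\end{assumption}

When $\norm{\Sigma_d}\to0$, the norm of the tail concentrates around $s$. Accordingly, the loss in \eqref{eq:intro} becomes
\[
L(\bv):=\E\left[[1-y\bx_{|k}^\top\bv]_+^2/s^2\right].
\]
Let $\bu(\bw):=\Sigma_d^{1/2}\bw_{|d-k}$. Then $\E[(\bx^\top\bw-\bx_{|k}^\top\bw_{|k})^2]=\E[s^2]\norm{\bu(\bw)}^2$, so $\norm{\bu(\bw)}$ measures the effect of the tail on test predictions.

\textbf{Interpolators and implicit biases.} We call $\bw$ an \emph{interpolator} if $y_i\bx_i^\top\bw\geq1$ for all $i\leq m$. Absorbing the sign $y_i$ into the Gaussian vector, this reads
\begin{equation}\label{eq:constraints}
\bg_i^\top\bu(\bw)~\geq~a_i(\bw_{|k}):=(1-y_i\bx_{i|k}^\top\bw_{|k})/s_i\qquad\text{for all }i\leq m,
\end{equation}
where the $\bg_i$ are i.i.d.\ standard Gaussian vectors, independent of the triples $(\bx_{i|k},s_i,y_i)$.

\begin{definition}
An \emph{implicit bias} is any Borel function $\rho:\reals^d\to\reals\cup\{+\infty\}$. It may depend on $d$, $m$ and $\Sigma_d$, but not on the sample. A \emph{$\rho$-minimal interpolator} is an interpolator at which $\rho$ is finite and minimal among all interpolators.\footnote{The events we consider are built from projections of Borel sets, so they are measurable in the completed probability space. For an arbitrary set $T$ in \thmref{thm:feas}, one can read $\Pr$ as outer probability.}
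\end{definition}

This includes norms, $\ell_q$ penalties with $q<1$, and the penalty induced by weight decay on a reparameterization of $\bw$. It also includes rules that scan a fixed list of predictors and return the first one with no training errors. For these, let $\rho(\bw)$ be the first position in the list occupied by a positive multiple of $\bw$.

\textbf{Gaussian width.} For a bounded set $T\subset\reals^n$, let $\omega(T):=\E[\sup_{\bu\in T}\bh^\top\bu]$, where $\bh$ is standard Gaussian, and let $\omega(\emptyset):=0$. The width is non-negative, vanishes on singletons, and equals the supremum of the widths of finite subsets. Hence the width of a union of nested sets is the supremum of their widths.

A random variable $X$ is \emph{$r$-subgaussian} if $\E[e^{tX}]\leq e^{t^2r^2/2}$ for all real $t$. In this case $\Pr(\pm X\geq t)\leq e^{-t^2/2r^2}$ for $t\geq0$, $\norm{X}_{L^2}\leq r$, and $\norm{X}_{L^4}\leq2r$. If $T\neq\emptyset$ lies in the origin-centered ball of radius $r$, then $\sup_{\bu\in T}\bh^\top\bu-\omega(T)$ is $r$-subgaussian \citep[Thm.~5.5]{boucheron}.

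\section{Linear Classification with an Arbitrary Implicit Bias}\label{sec:general}

Fix a head $\bv$ and a level $\tau$. By \eqref{eq:constraints}, the head can be completed to an interpolator with $\rho\leq\tau$ exactly when a certain set of tails meets the intersection of $m$ random halfspaces. Since $\rho$ is arbitrary, so is this set. We first bound the probability of such an intersection, and then derive the asymptotic characterization.

\subsection{A Feasibility Bound for Arbitrary Sets}

For $r>0$ and $a\in\reals$, define the error term
\[
e_r(a):=C_0\,r\,([a]_++r)\exp\left(-[-a]_+^2/8r^2\right),
\]
where $C_0\geq1$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:feas}
Let $T$ be any subset of $\{\bu\in\reals^n:\norm{\bu}\leq r\}$, and let $\ba\in\reals^m$. Let $\bg_1,\ldots,\bg_m$ be i.i.d.\ standard Gaussian vectors, and $S:=\{\bu\in T:\bg_i^\top\bu\geq a_i\text{ for all }i\}$.
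\begin{enumerate}
\item If $\Delta:=\norm{[\ba]_+}-\omega(T)>0$, then $\Pr(S\neq\emptyset)\leq\exp(-\Delta^2/2r^2)$.
\item If $\Delta':=\omega(T)^2-\norm{[\ba]_+}^2-\sum_ie_r(a_i)>0$, then $\Pr(|S|\leq1)\leq\sum_ie_r(a_i)^2/(\Delta')^2$.
\end{enumerate}
\end{theorem}

When $r$ is small, feasibility is thus decided by comparing $\omega(T)^2$ with $\sum_i[a_i]_+^2$. The first quantity depends only on the set, and the second is a squared hinge loss. For example, if $T=\{\pm1/\sqrt{n}\}^n$ and all $a_i$ equal a large constant $a$, we get the threshold $m\approx2n/(\pi a^2)$ of \citet{stojnic} and \citet{li}.

The first item follows by averaging the constraints. For the second, we show that imposing one constraint $\bg^\top\bu\geq a$ lowers the squared width by little more than $[a]_+^2$. Informally, suppose $0<a<\omega(T)$. We need a point which satisfies the constraint, and still has a large inner product with a fresh Gaussian vector $\bh$. Take the point of $T$ that is extreme in the tilted direction $\bh\cos\theta+\bg\sin\theta$. By rotation invariance, it satisfies
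\[
\bg^\top\bu=\omega(T)\sin\theta\pm O(r)\qquad\text{and}\qquad\bh^\top\bu=\omega(T)\cos\theta\pm O(r).
\]
If we tilt until the first quantity reaches $a$, the second is about $\sqrt{\omega(T)^2-a^2}$. So the Pythagorean theorem is responsible for the square after all, but it is applied to the data rather than to the regularizer. The point we found belongs to $T$ itself, which is why convexity is not needed.

\subsection{Asymptotic Characterization of Minimal Interpolators}

Fix implicit biases $\rho_d$ and positive numbers $r_d\to0$. Partition $\reals^k$ into cubes of side $1/m$, and let $Q(\bv)$ be the cube containing $\bv$. Define
\[
T_d(\bv,\tau):=\left\{\bu(\bw):\bw_{|k}\in Q(\bv),~\norm{\bu(\bw)}\leq r_d,~\rho_d(\bw)\leq\tau\right\},\qquad
\Lambda_d(\bv,\tau):=\frac{\omega(T_d(\bv,\tau))^2}{m}.
\]
The function $\Lambda_d$ is deterministic and non-decreasing in $\tau$, and it does not involve the distribution of $(\bx_{|k},s,y)$. The next theorem identifies it as the amount of loss that the tail can absorb at level $\tau$.

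\begin{theorem}\label{thm:char}
Under Assumption~\ref{as:model}, fix a compact set $\Vcal\subset\reals^k$, a sequence $\bv_d\in\Vcal$ and $\epsilon>0$. Then with high probability:
\begin{enumerate}
\item Every interpolator $\bw$ with $\bw_{|k}\in\Vcal$, $\norm{\bu(\bw)}\leq r_d$ and $\rho_d(\bw)<\infty$ satisfies
\[
L(\bw_{|k})\leq\Lambda_d(\bw_{|k},\rho_d(\bw))+\epsilon.
\]
\item For every $\tau\in\reals$ such that $L(\bv_d)\leq\Lambda_d(\bv_d,\tau)-\epsilon$, there is an interpolator $\bw$ with $\bw_{|k}\in Q(\bv_d)$, $\norm{\bu(\bw)}\leq r_d$ and $\rho_d(\bw)\leq\tau$. In fact, there are two with different tails.
\end{enumerate}
\end{theorem}

As an illustration, take $\rho_d(\bw)=\norm{\bw}^2$, $\Sigma_d=I/(d-k)$ and $r_d^2\gg m/d$. For $\tau$ of order $m$ we get $\Lambda_d(\bv,\tau)\approx(\tau-\norm{\bv}^2)/m$. The smallest feasible level is then about $\norm{\bv}^2+mL(\bv)$, in agreement with \citet{shamir}. Other implicit biases trade $L(\bv)$ against other preferences over $\bv$. If there is no such preference, the choice of $\rho_d$ has no effect on the limit:

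\begin{corollary}\label{cor:tail}
Under Assumption~\ref{as:model}, let $\Vcal\subset\reals^k$ be compact. Suppose $\rho_d(\bw)$ is a function of $\bw_{|d-k}$ alone when $\bw_{|k}\in\Vcal$, and is $+\infty$ otherwise. Suppose that with high probability, a $\rho_d$-minimal interpolator $\hat{\bw}_d$ exists and its tail is uniquely determined. If $\norm{\bu(\hat{\bw}_d)}\stackrel{P}{\to}0$, then
\[
L(\hat{\bw}_{d|k})~\stackrel{P}{\longrightarrow}~\min_{\bv\in\Vcal}L(\bv).
\]
\end{corollary}

\begin{example}
Let $\Sigma_d=I/(d-k)$ and $m/d\ll r_d^2\to0$. List the rational tails with $\norm{\bu(\bw)}\leq r_d$ in order of description length, in any programming language. Return the first tail that some head in $\Vcal$ completes to an interpolator. Such a tail exists with high probability (see \eqref{eq:completion}), and Corollary~\ref{cor:tail} applies. So this rule minimizes the weighted squared hinge loss, even though it only counts bits.
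\end{example}

\section{Implications for Benign Overfitting under Label Noise}\label{sec:noise}

An implicit bias still has considerable freedom. It can penalize the head in a non-convex way, fix its norm, or let that norm tend to $0$ or $\infty$ with $d$. It can also use a tail whose effect does not vanish. \thmref{thm:char} does not cover all these options, but we now show that none of them helps in the worst case.

We say that a distribution as in Assumption~\ref{as:model} is a \emph{$(p,\gamma)$-distribution} if $s=1$, $\norm{\bx_{|k}}\leq1$, and the following holds. There are a clean label $\bar{y}\in\{-1,+1\}$ and a unit vector $\bv^*$ with $\bar{y}\bx_{|k}^\top\bv^*\geq\gamma$ almost surely, and $y$ is obtained by flipping $\bar{y}$ independently with probability $p\in(0,\frac12)$. The \emph{clean error} of a predictor is $\err(\bw):=\Pr(\bar{y}\bx^\top\bw\leq0)$. Its excess misclassification error lies between $(1-2p)\err(\bw)$ and $\err(\bw)$, so overfitting is benign exactly when the clean error tends to $0$.

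\subsection{A Lower Bound for All Implicit Biases}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,\frac12)$ there is $c>0$ with the following property. Let $p\in(0,\frac14]$, $\gamma\in(0,c]$, and
\[
q:=\min\left\{\frac{1-\epsilon}{2}~,~\frac{c\,p}{\gamma^2}\right\}.
\]
There are two $(p,\gamma)$-distributions $\Dcal^1,\Dcal^2$ with $k=2$, which differ by swapping the first two coordinates, such that the following holds. For any $\Sigma_d$, any $m_d$ with $\log\log d=o(m_d)$, and any implicit biases $\rho_d$, there are $j_d\in\{1,2\}$ such that with high probability under $\Dcal^{j_d}$, for every interpolator $\bw$ with $\rho_d(\bw)<\infty$ there is an interpolator $\bw'$ with
\[
\rho_d(\bw')\leq\rho_d(\bw)\qquad\text{and}\qquad\err(\bw')\geq(1-\epsilon)q.
\]
If $\rho_d$ is invariant to swapping $w_1$ and $w_2$, this holds under both distributions.
\end{theorem}

In particular, if a $\rho_d$-minimal interpolator exists, then one of them has clean error at least $(1-\epsilon)q$. If it is unique up to scaling, this is the error of the learned predictor. Some qualification about ties is unavoidable, since a constant $\rho_d$ makes all interpolators minimal. Two distributions are also needed, since $\rho_d$ can be tailored to either one. Note that the distributions are chosen first, so $\rho_d$ may depend on both.

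Taking $\gamma=\min\{c,\sqrt{2cp}\}$ gives $(1-\epsilon)q\geq\frac12-\epsilon$, and hence:

\begin{corollary}
For every $p\in(0,\frac14]$ and $\epsilon\in(0,\frac12)$, there are two linearly separable distributions with label noise $p$ for which the conclusion of \thmref{thm:lower} holds with $\err(\bw')\geq\frac12-\epsilon$.
\end{corollary}

The idea of the construction is as follows. Under $\Dcal^1$, the vector $\bar{y}\bx_{|2}$ takes five values. Two of them lie close to the decision boundary. They force every accurate predictor to have a head close to the first axis, and a tail with a small effect, so that \thmref{thm:feas} is precise for such predictors. The other three ensure that such a head has a \emph{larger} squared hinge loss under $\Dcal^1$, where it is accurate, than under $\Dcal^2$, where it is not. This must hold at every scale. For short heads it holds because the mean margin is smaller under $\Dcal^1$. For long heads it holds because $\Dcal^1$ has a rare point with a very large margin, which is expensive when its label is flipped.

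Consequently, a set of predictors that are accurate for $\Dcal^1$, and is rich enough to interpolate a sample from $\Dcal^1$, can also interpolate a sample from $\Dcal^2$. The same is true with the roles reversed. As we raise the level of $\rho_d$, the accurate predictors for one of the two distributions become rich enough first. They are then preferred on the other distribution as well.

\begin{remark}[Random implicit biases]
The probability bounds in the proof are uniform in $\rho_d$. So if $\rho_d$ is random and independent of the sample, the conclusion holds for one of the two distributions with probability at least $\frac12-o(1)$. This covers drawing predictors from an arbitrary prior until one has no training errors.
\end{remark}

\subsection{Tightness of the Lower Bound}

The rate in \thmref{thm:lower} is attained by the Euclidean norm, through a standard surrogate loss argument.

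\begin{proposition}\label{prop:upper}
Let $\Sigma_d=I/(d-k)$ and $m/d\to0$. For any $(p,\gamma)$-distribution, the max-margin predictor satisfies $\err(\hat{\bw}_d)\leq8p/\gamma^2+o_P(1)$.
\end{proposition}

Thus, for $p\leq\frac14$ and $\gamma$ below a universal constant, the best worst-case clean error of an implicit bias is $\Theta(\min\{1,p/\gamma^2\})$. We close by showing that both of our main hypotheses matter: that the interpolator is selected by an implicit bias, and that the tail is Gaussian rather than just nearly orthogonal across examples.

\begin{proposition}\label{prop:benign}
Let $(\bx_{|k},y)$ be as in any $(p,\gamma)$-distribution. In each of the following cases, $\hat{\bw}_d$ is an interpolator with high probability, and $\err(\hat{\bw}_d)\stackrel{P}{\to}0$.
\begin{enumerate}
\item The tail is Gaussian with $\Sigma_d=I/(d-k)$, and $m/d\to0$. The head of $\hat{\bw}_d$ minimizes $|\{i:y_i\bx_{i|k}^\top\bv<1\}|$ over $\norm{\bv}\leq1/\gamma$, and its tail is the shortest one that completes it to an interpolator.
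\item The tail $\bx_{|d-k}$ is instead an independent, uniformly random standard basis vector, and $m^2/d\to0$. The predictor $\hat{\bw}_d$ is any interpolator with the fewest non-zero entries in its tail.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

With Gaussian high-dimensional coordinates, the weighted squared hinge loss is the price of interpolation under every regularizer that keeps the tail immaterial. Changing the optimizer or the parameterization can still help on particular distributions, by encoding prior knowledge about the head. But as long as the result is described by an implicit bias on linear predictors, it cannot improve the worst-case dependence on the margin and the noise.

Two questions remain open. The first is which tail distributions share this behavior. Proposition~\ref{prop:benign} shows that very sparse tails do not, and the example of \citet{barzilai} suggests that for independent non-Gaussian coordinates, the characterization needs a restriction on the dimension. The second is which losses arise when the effect of the tail does not vanish. Our lower bound applies in that regime, but \thmref{thm:char} does not, and we do not expect Gaussian width alone to describe it.

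\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of \thmref{thm:feas}}

We begin with the effect of a single constraint.

\begin{lemma}\label{lem:cut}
Let $T$ be a finite set of vectors of norm at most $r$, let $a\in\reals$, and let $T':=\{\bu\in T:\bg^\top\bu\geq a\}$ for a standard Gaussian vector $\bg$. Then
\[
\left\|\left[\omega(T)^2-[a]_+^2-\omega(T')^2\right]_+\right\|_{L^2}~\leq~e_r(a).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(T)$, $\alpha=[a]_+$ and $\nu=\exp(-[-a]_+^2/8r^2)$. If $\omega\leq\alpha$, the left side is $0$. Otherwise, let $\sigma:=\sqrt{\omega^2-\alpha^2}>0$. Since $\sigma^2-x^2\leq2\sigma(\sigma-x)$ for all $x$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sigma\,\norm{[\sigma-\omega(T')]_+}_{L^2}~\leq~C\nu r(\alpha+r),
\end{equation}
where $C$ denotes a universal constant throughout this proof.

\emph{Tilted maximizers.} Let $\bh$ be an independent copy of $\bg$. For $\lambda\geq0$, let $\bu_\lambda$ maximize $(\bh+\lambda\bg)^\top\bu$ over $T$, with ties broken by a fixed order. Put $X_\lambda=\bh^\top\bu_\lambda$ and $Y_\lambda=\bg^\top\bu_\lambda$. The maximal value $X_\lambda+\lambda Y_\lambda$ is convex in $\lambda$, with subgradient $Y_\lambda$. Hence $Y_\lambda$ is non-decreasing, and
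\begin{equation}\label{eq:integral}
X_\lambda=X_0+\int_0^\lambda(Y_t-Y_\lambda)\,dt.
\end{equation}
Moreover, the optimality of $\bu_{\lambda'}$ gives
\begin{equation}\label{eq:step}
X_\lambda-X_{\lambda'}\leq\lambda'(Y_{\lambda'}-Y_\lambda).
\end{equation}

Write $\lambda=\tan\theta$ with $\theta\in[0,\pi/2)$. The vectors $\bh'=\bh\cos\theta+\bg\sin\theta$ and $\bg'=\bg\cos\theta-\bh\sin\theta$ are independent and standard Gaussian, and $\bu_\lambda$ is a function of $\bh'$. Let $U=\bh'^\top\bu_\lambda=\max_{\bu\in T}\bh'^\top\bu$ and $V=\bg'^\top\bu_\lambda$. Then $U-\omega$ is $r$-subgaussian. Given $\bh'$, the variable $V$ is a centered Gaussian with variance at most $r^2$. We have $X_\lambda=U\cos\theta-V\sin\theta$ and $Y_\lambda=U\sin\theta+V\cos\theta$. Conditioning on $\bh'$ in the moment generating function therefore shows that
\begin{equation}\label{eq:subg}
X_\lambda-\omega\cos\theta\quad\text{and}\quad Y_\lambda-\omega\sin\theta\quad\text{are $r$-subgaussian.}
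\end{equation}

\emph{A grid of tilts.} Let $J=\lfloor(\omega-\alpha)/2r\rfloor$. For $0\leq j\leq J$, define $\theta_j$ by $\omega\sin\theta_j=\alpha+jr$, and let $\lambda_j=\tan\theta_j$. Then $\omega\cos\theta_0=\sigma$, and $\omega^2\cos^2\theta_j=(\omega-\alpha-jr)(\omega+\alpha+jr)\geq\sigma^2/2$. Thus
\[
\lambda_0=\alpha/\sigma\qquad\text{and}\qquad\lambda_j\leq\sqrt2\,(\alpha+jr)/\sigma.
\]
Let $F_j$ be the event $\{Y_{\lambda_j}<a\}$. Since $\E[Y_{\lambda_j}]-a=[-a]_++jr$, \eqref{eq:subg} gives $\Pr(F_j)\leq\nu^4e^{-j^2/2}$.

Let $Z=\max_{\bu\in T'}\bh^\top\bu$, with $Z=0$ if $T'$ is empty, so that $\omega(T')=\E[Z|\bg]$. Given $\bg$, the variable $Z$ is bounded below by a centered Gaussian with variance at most $r^2$. Hence $\norm{[-Z]_+}_{L^4}\leq2r$. We claim that $Z\geq X_{\lambda_0}-W$, where
\[
W:=\sum_{j=0}^{J-1}\mathbf{1}(F_j)\,\lambda_{j+1}\left(Y_{\lambda_{j+1}}-Y_{\lambda_j}\right)+\mathbf{1}(F_J)\left(|X_{\lambda_0}|+[-Z]_+\right).
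\]
All terms of $W$ are non-negative. If $F_J$ occurs, the last term alone proves the claim. Otherwise, let $j^*$ be the first index for which $F_{j^*}$ does not occur. Then $\bu_{\lambda_{j^*}}\in T'$, so $Z\geq X_{\lambda_{j^*}}$, and the claim follows by summing \eqref{eq:step} over the pairs $(\lambda_j,\lambda_{j+1})$ with $j<j^*$.

\emph{Bounding the loss in width.} By \eqref{eq:subg}, $\norm{Y_{\lambda_{j+1}}-Y_{\lambda_j}}_{L^4}\leq5r$ and $\norm{X_{\lambda_0}}_{L^4}\leq\sigma+2r$. H\"older's inequality yields
\[
\sigma\norm{W}_{L^2}~\leq~5\sqrt2\,\nu r\sum_{j\geq0}e^{-j^2/8}\left(\alpha+(j+1)r\right)+\nu e^{-J^2/8}\sigma(\sigma+4r).
\]
Since $\omega-\alpha\leq2(J+1)r$, we have $\sigma^2\leq4(J+1)^2r(\alpha+r)$. Also, $\sigma(\sigma+4r)\leq3\sigma^2+2r^2$. It follows that $\sigma\norm{W}_{L^2}\leq C\nu r(\alpha+r)$.

Finally, the claim implies
\[
[\sigma-\omega(T')]_+~\leq~\left|\sigma-\E[X_{\lambda_0}|\bg]\right|+\E[W|\bg].
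\]
We have $\E[X_{\lambda_0}]=\sigma$, and $X_0$ is independent of $\bg$. Writing $\tilde{Y}_t=Y_t-\E[Y_t]$, \eqref{eq:integral} gives
\[
\E[X_{\lambda_0}|\bg]-\sigma=\int_0^{\lambda_0}\E[\tilde{Y}_t-\tilde{Y}_{\lambda_0}\,|\,\bg]\,dt.
\]
The $L^2$ norm of this integral is at most $2r\lambda_0=2r\alpha/\sigma$. This equals $2\nu r\alpha/\sigma$, because $\nu=1$ whenever $\alpha>0$. Together with the bound on $W$, we obtain \eqref{eq:goal}.
\end{proof}

We now prove the theorem. For the first item, assume $T\neq\emptyset$, and let $\bh=\sum_i[a_i]_+\bg_i/\norm{[\ba]_+}$, which is standard Gaussian. Every $\bu\in S$ satisfies $\bh^\top\bu\geq\norm{[\ba]_+}=\omega(T)+\Delta$. The bound follows since $\sup_{\bu\in T}\bh^\top\bu-\omega(T)$ is $r$-subgaussian.

For the second item we may assume that $T$ is finite, by passing to finite subsets whose widths approach $\omega(T)$. Let $T_i$ consist of the points of $T$ that satisfy the first $i$ constraints, and let
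\[
D_i=\left[\omega(T_{i-1})^2-[a_i]_+^2-\omega(T_i)^2\right]_+.
\]
Write $\E_{i-1}$ for expectation given $\bg_1,\ldots,\bg_{i-1}$. By \lemref{lem:cut}, $\E_{i-1}[D_i^2]\leq e_r(a_i)^2$, and so $\E_{i-1}[D_i]\leq e_r(a_i)$. If $|S|\leq1$, then $\omega(T_m)=0$, so $\sum_iD_i\geq\omega(T)^2-\norm{[\ba]_+}^2$. In that case $\sum_i(D_i-\E_{i-1}[D_i])\geq\Delta'$. This is a sum of martingale differences with variance at most $\sum_ie_r(a_i)^2$, and Chebyshev's inequality completes the proof.

\subsection{Proof of \thmref{thm:char} and Corollary~\ref{cor:tail}}

By Assumption~\ref{as:model}, there is a constant $C$ such that $|a_i(\bv)|\leq C$ and $|a_i(\bv')-a_i(\bv)|\leq C/m$ for all $\bv\in\Vcal$ and $\bv'\in Q(\bv)$. The functions $[a_i(\cdot)]_+^2$ are bounded and uniformly Lipschitz on $\Vcal$. Applying the law of large numbers on a finite net of $\Vcal$, we get that with high probability, for both signs,
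\begin{equation}\label{eq:ulln}
\sup_{\bv\in\Vcal}\left|\frac1m\sum_{i=1}^m[a_i(\bv)\pm C/m]_+^2-L(\bv)\right|\leq\frac{\epsilon}{4}.
\end{equation}
We condition on triples $(\bx_{i|k},s_i,y_i)$ for which this holds. The $\bg_i$ remain i.i.d.\ standard Gaussian.

\emph{First item.} For each of the $O(m^k)$ cubes $Q$ that meet $\Vcal$, pick $\bv_Q\in Q\cap\Vcal$. Let $T_Q$ be the union of the nested sets $T_d(\bv_Q,\tau)$ over all $\tau$ with $\Lambda_d(\bv_Q,\tau)\leq L(\bv_Q)-\epsilon/2$. For large $d$, the function $L$ varies by at most $\epsilon/2$ on $Q$. So if an interpolator $\bw$ with head in $Q$ violates the first item, then $\bu(\bw)\in T_Q$. It also satisfies $\bg_i^\top\bu(\bw)\geq a_i^-:=a_i(\bv_Q)-C/m$ for all $i$.

If $T_Q\neq\emptyset$, then $\norm{[\ba^-]_+}^2-\omega(T_Q)^2\geq m\epsilon/4$ by \eqref{eq:ulln}. Since $\norm{[\ba^-]_+}\leq C\sqrt{m}$, the first item of \thmref{thm:feas} applies with $\Delta\geq\epsilon\sqrt{m}/(8C)$. The probability of a violation is thus at most $O(m^k)\exp(-\epsilon^2m/(128C^2r_d^2))\to0$.

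\emph{Second item.} Fix an admissible $\tau$, and let $a_i^+=a_i(\bv_d)+C/m$. Any $\bu\in T_d(\bv_d,\tau)$ with $\bg_i^\top\bu\geq a_i^+$ for all $i$ comes from an interpolator with the required properties, and different $\bu$ come from different tails. Since $r_d\to0$, we have $e_{r_d}(a_i^+)\leq\epsilon/4$ for large $d$. The second item of \thmref{thm:feas} then applies with $\Delta'\geq m\epsilon/2$, and the failure probability is at most $1/(4m)$. The failure events for different $\tau$ are nested, so the same bound holds for their union.

\emph{The corollary.} Choose $r_d\to0$ such that $\norm{\bu(\hat{\bw}_d)}\leq r_d$ with high probability. For the given $\rho_d$, the value $\Lambda_d(\bv,\tau)$ is the same for all $\bv\in\Vcal$. Let $\bv_0$ minimize $L$ over $\Vcal$, and apply the theorem with $\bv_d=\bv_0$. If $L(\hat{\bw}_{d|k})>L(\bv_0)+2\epsilon$, the first item gives $\Lambda_d(\bv_0,\rho_d(\hat{\bw}_d))\geq L(\bv_0)+\epsilon$. The second item then gives two $\rho_d$-minimal interpolators with different tails. By assumption, this has vanishing probability.

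\subsection{Proof of \thmref{thm:lower}}

\textbf{The distributions.} Set
\[
M=2000,\qquad\eta=2M\gamma,\qquad\kappa=\frac{10M\eta}{\epsilon^2},\qquad\mu=\frac{(16+4C_0)\kappa}{\epsilon}.
\]
Then $40M\eta\leq\kappa\leq\mu$, and $\mu/\gamma$ depends only on $\epsilon$. Since $\gamma\leq c$ and $q\gamma^2\leq cp$, we can choose $c=c(\epsilon)$ small enough that
\begin{equation}\label{eq:small}
C_0\mu\leq10^{-3}\qquad\text{and}\qquad\left(10+9C_0+\frac{28C_0}{\epsilon}\right)q\mu^2\leq\frac{\epsilon p}{400}.
\end{equation}
Under $\Dcal^1$, the clean label $\bar{y}$ is uniform and $\bx_{|2}=\bar{y}\bz/(2M)$, where $\bz$ is independent of $\bar{y}$ and is
\begin{itemize}
\item a \emph{penalizer} $(\eta,\kappa)$ or $(\eta,-\kappa)$, with probability $q$ each;
\item the \emph{puller} $(\eta,\mu)$, with probability $\epsilon q$;
\item a \emph{bulk point} $(A,10)$, with the remaining probability $1-(2+\epsilon)q\geq\epsilon/2$. Here $A=M$ with conditional probability $1/M$, and $A=1$ otherwise.
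\end{itemize}
Labels are flipped with probability $p$. This is a $(p,\gamma)$-distribution with $\bv^*=(1,0)$. We obtain $\Dcal^2$ by swapping the coordinates of $\bz$. Multiplying $\bx_{|2}$ by $2M$ and dividing $\bw_{|2}$ by $2M$ affects neither the predictions nor the generality or symmetry of $\rho_d$. So from now on we take $\bx_{|2}=\bar{y}\bz$.

Let $G_j$ be the set of predictors whose clean error under $\Dcal^j$ is less than $(1-\epsilon)q$. These sets are invariant to positive scaling. Let $r$ be the largest number in $(0,\eta/\epsilon]$ with $e^{-4/r^2}\leq28q/\epsilon$. Note that $r\leq\kappa$, and that $r$ does not depend on $d$.

\begin{lemma}\label{lem:shape}
Every $\bw\in G_1$ has $w_1>0$. If in addition $w_1\in[1,1.01]$, then $|w_2|\leq1/(5M)$ and $\norm{\bu(\bw)}\leq r$. In particular, $G_1\cap G_2=\emptyset$.
\end{lemma}

\begin{proof}
Let $u=\norm{\bu(\bw)}$ and $H=\kappa w_2+uN$, where $N$ is standard normal. By the symmetry of $N$, the error probabilities on the two penalizers are $\Pr(H\leq-\eta w_1)$ and $\Pr(H\geq\eta w_1)$. Their sum is less than $1-\epsilon$. Hence $\Pr(|H|<\eta w_1)>\epsilon$, which implies $w_1>0$.

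Suppose $w_1\in[1,1.01]$. If $u>0$, the density of $H$ is at most $1/(\sqrt{2\pi}u)$, so $u\leq\eta/\epsilon$. Also, $\Pr(u|N|>\kappa|w_2|-2\eta)>\epsilon$, so Markov's inequality gives $\kappa|w_2|\leq2\eta+u/\epsilon\leq2\eta/\epsilon^2$. This is the bound on $|w_2|$.

The point $(1,10)$ has probability at least $\epsilon/4$, and $w_1+10w_2\leq2$. So if $u>0$, then $\Pr(N\geq2/u)\leq4q/\epsilon$. For $t\geq0$ we have $\Pr(N\geq t)\geq e^{-(t+1)^2/2}/\sqrt{2\pi}\geq e^{-t^2}/7$. Therefore $e^{-4/u^2}\leq28q/\epsilon$, and $u\leq r$.

Finally, by scaling, $|w_2|<w_1$ on $G_1$. By symmetry, $|w_1|<w_2$ on $G_2$.
\end{proof}

\textbf{Levels.} We assign to each $\bw\in G_1$ a multiplier $t=t(\bw)$ and a \emph{level} $b=b(\bw)$. If $w_1\geq1/\eta$, let $t=1/w_1$ and $b=0$. Otherwise let $t=b=\eta\cdot1.01^j$, where $j\geq1$ is the integer for which $tw_1\in[1,1.01)$. In both cases $b\leq t\leq b+\eta$. By \lemref{lem:shape}, the vectors $\bv=t\bw_{|2}$ and $\bu=t\bu(\bw)$ satisfy
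\[
v_1\in[1,1.01],\qquad|v_2|\leq1/(5M),\qquad\norm{\bu}\leq r.
\]
Let $\xi_i=y_i\bar{y}_i$, which equals $-1$ with probability $p$. Then $\bw$ is an interpolator if and only if
\[
\bg_i^\top\bu\geq t-\xi_i\bz_i^\top\bv\qquad\text{for all }i.
\]
The bounds on $t$ and $\bv$, together with $40M\eta\leq\kappa\leq\mu\leq1$, give the following bounds on the right side. They depend on $\bw\in G_1$ only through its level.
\[
\begin{array}{l|c|c}
\text{example}&\text{lower bound $\underline{a}$ under $\Dcal^1$}&\text{upper bound $\overline{a}$ under $\Dcal^2$}\\ \hline
\text{penalizer}&b-\kappa&b+2\kappa\\
\text{puller, }\xi=+1&b-\mu/100&b-0.9\mu\\
\text{puller, }\xi=-1&b-\mu/100&b+1.1\mu\\
\text{bulk, }\xi=+1&b-1.05A&b-9\\
\text{bulk, }\xi=-1&b+A-1&b+11
\end{array}
\]
Averaging over a random example, define
\[
\underline{L}(b):=\E\left[[\underline{a}]_+^2\right]\qquad\text{and}\qquad\overline{L}(b):=\E\left[[\overline{a}]_+^2+e_r(\overline{a})\right].
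\]
The next lemma says that at every level, predictors in $G_1$ find $\Dcal^2$ easier to fit than $\Dcal^1$.

\begin{lemma}\label{lem:gap}
With $\zeta:=\epsilon p/1600$, we have $\underline{L}(b)-\overline{L}(b)\geq4\zeta(1+b)$ for all $b\geq0$.
\end{lemma}

\begin{proof}
We first treat the penalizers and the puller, using $[b-x]_+^2\geq b^2-2xb$. On a penalizer, $[\underline{a}]_+^2-[\overline{a}]_+^2\geq-6\kappa b-4\kappa^2$. On the puller, since $p\leq\frac14$, the conditional mean of this difference is at least
\[
(b^2-0.02\mu b)-\left(b^2-2(0.9-2p)\mu b+1.21\mu^2\right)~\geq~\tfrac34\mu b-2\mu^2.
\]
On all three points, $e_r(\overline{a})\leq C_0\kappa(b+3\mu)$. Their total contribution to $\underline{L}(b)-\overline{L}(b)$ is therefore at least
\[
qb\left(\tfrac34\epsilon\mu-(12+3C_0)\kappa\right)-(10+9C_0)q\mu^2~=~-(10+9C_0)q\mu^2,
\]
by the definition of $\mu$.

Now condition on a bulk point. Since $\E[A]<2$, Jensen's inequality gives $\E[[b-1.05A]_+^2]\geq[b-2.1]_+^2$. Also, $\E[(b+A-1)^2]\geq b^2+M-2$. So the conditional mean of $[\underline{a}]_+^2-[\overline{a}]_+^2$ is at least
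\[
B(b):=(1-p)\left([b-2.1]_+^2-[b-9]_+^2\right)+p\,(1877-22b).
\]
Recall from \eqref{eq:small} that $C_0r\leq10^{-3}$.
\begin{itemize}[leftmargin=*]
\item If $b\leq3$, then $B(b)\geq1800p$. For $\xi=-1$ we have $e_r(\overline{a})\leq15C_0r\leq1$. For $\xi=+1$ we have $\overline{a}\leq-6$, so $e_r(\overline{a})\leq C_0r^2e^{-4/r^2}\leq28C_0q\mu^2/\epsilon$.
\item If $3\leq b\leq40$, then $B(b)\geq\frac34\cdot0.81\geq b/100$. If $b\geq40$, then $B(b)\geq\frac34(13.8b-77)-5.5b\geq b/100$. In both ranges, $e_r(\overline{a})\leq C_0r(b+12)\leq b/200$.
\end{itemize}
In every case, the conditional mean of $[\underline{a}]_+^2-[\overline{a}]_+^2-e_r(\overline{a})$ is at least $p(1+b)/100-28C_0q\mu^2/\epsilon$. The bulk has probability between $\epsilon/2$ and $1$. Altogether,
\[
\underline{L}(b)-\overline{L}(b)~\geq~\frac{\epsilon p}{200}(1+b)-\left(10+9C_0+\frac{28C_0}{\epsilon}\right)q\mu^2,
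\]
and the lemma follows from \eqref{eq:small}.
\end{proof}

\textbf{Passing to the sample.} Let $\Theta(b):=\overline{L}(b)+2\zeta(1+b)$. There are ten types of examples $(\bz,\xi)$. For each of them, the quantities $|[\underline{a}]_+^2-b^2|$, $|[\overline{a}]_+^2-b^2|$ and $e_r(\overline{a})$ are at most $C_1(1+b)$, where $C_1$ does not depend on $b$ or $d$. The empirical frequencies of the types sum to $1$, and converge in probability to their expectations. Hence, by \lemref{lem:gap}, with high probability we have simultaneously for all $b\geq0$
\begin{equation}\label{eq:sample}
\frac1m\sum_{i=1}^m[\underline{a}_i]_+^2\geq\Theta(b)+\zeta(1+b),\qquad
\frac1m\sum_{i=1}^m\left([\overline{a}_i]_+^2+e_r(\overline{a}_i)\right)\leq\Theta(b)-\zeta(1+b).
\end{equation}
Below we condition on types for which this holds, so that only the $\bg_i$ are random. Define the deterministic sets
\begin{align*}
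T_{b,\tau}&:=\left\{t(\bw)\bu(\bw):\bw\in G_1,~b(\bw)=b,~\rho_d(\bw)\leq\tau\right\},\\
I_1&:=\left\{\tau\in\reals:\omega(T_{b,\tau})^2\geq m\,\Theta(b)\text{ for some level }b\right\}.
\end{align*}
The sets $T_{b,\tau}$ lie in the ball of radius $r$ and grow with $\tau$. In particular, $I_1$ is closed upwards.

\begin{lemma}\label{lem:rich}
\emph{(a)} With high probability under $\Dcal^1$, every interpolator $\bw\in G_1$ with $\rho_d(\bw)<\infty$ satisfies $\rho_d(\bw)\in I_1$.
\emph{(b)} With high probability under $\Dcal^2$, for every $\tau\in I_1$ there is an interpolator $\bw'\in G_1$ with $\rho_d(\bw')\leq\tau$.
\end{lemma}

\begin{proof}
(a) Let $T_b=\bigcup_{\tau\in\reals\setminus I_1}T_{b,\tau}$, so that $\omega(T_b)^2\leq m\Theta(b)$. A violating interpolator of level $b$ yields a point $\bu\in T_b$ with $\bg_i^\top\bu\geq\underline{a}_i$ for all $i$. By \eqref{eq:sample}, $\norm{[\underline{\ba}]_+}^2-\omega(T_b)^2\geq m\zeta(1+b)$. Also, $\norm{[\underline{\ba}]_+}\leq\sqrt{m}\,M(1+b)$. So the first item of \thmref{thm:feas} applies with $\Delta\geq\zeta\sqrt{m}/(2M)$.

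Next we bound the number of relevant levels. The first constraint implies $r\norm{\bg_1}\geq\underline{a}_1\geq b-2M$. With probability at least $1-1/d$ we have $\norm{\bg_1}\leq d$, and then only the $O(\log d)$ levels $b\leq d+2M$ can occur. The probability of a violation is thus at most
\[
\frac1d+O(\log d)\exp\left(-\frac{\zeta^2m}{8M^2r^2}\right),
\]
which tends to $0$ since $\log\log d=o(m)$.

(b) Fix $\tau\in I_1$, and a level $b$ with $\omega(T_{b,\tau})^2\geq m\Theta(b)$. By \eqref{eq:sample}, the second item of \thmref{thm:feas} applies to $T_{b,\tau}$ and $\overline{\ba}$ with $\Delta'\geq m\zeta(1+b)$. Moreover, $\sum_ie_r(\overline{a}_i)^2\leq mC_1^2(1+b)^2$. So except with probability $C_1^2/(\zeta^2m)$, some $\bu\in T_{b,\tau}$ satisfies $\bg_i^\top\bu\geq\overline{a}_i$ for all $i$. This point comes from some $\bw'\in G_1$ of level $b$ with $\rho_d(\bw')\leq\tau$, and $\bw'$ interpolates the sample from $\Dcal^2$. The events that $G_1$ contains no interpolator with $\rho_d\leq\tau$ are nested in $\tau$. Hence the same probability bound holds for their union over $\tau\in I_1$.
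\end{proof}

\textbf{Conclusion.} Define $I_2$ in the same way, with the first two coordinates swapped. Then \lemref{lem:rich} also holds with the indices $1$ and $2$ exchanged. Both $I_1$ and $I_2$ are upward-closed subsets of $\reals$, so one contains the other.

Suppose $I_2\subseteq I_1$, and take $j_d=2$ (the other case is symmetric). Consider a sample from $\Dcal^2$ for which both (b) and the mirror image of (a) hold, and let $\bw$ be an interpolator with $\rho_d(\bw)<\infty$. If $\bw\notin G_2$, take $\bw'=\bw$. Otherwise $\rho_d(\bw)\in I_2\subseteq I_1$, so (b) provides an interpolator $\bw'\in G_1$ with $\rho_d(\bw')\leq\rho_d(\bw)$. By \lemref{lem:shape}, $\bw'\notin G_2$. In both cases $\err(\bw')\geq(1-\epsilon)q$. If $\rho_d$ is invariant to the swap, then $I_1=I_2$, and the argument applies to both distributions.

\subsection{Proof of Propositions~\ref{prop:upper} and~\ref{prop:benign}}

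Let $\hat{L}(\bv)=\frac1m\norm{[\ba(\bv)]_+}^2$, with $\ba(\bv)$ as in \eqref{eq:constraints}, and let $X$ be the matrix with rows $y_i\bx_{i|d-k}$. The singular values of an $m\times n$ standard Gaussian matrix with $m\leq n$ all lie within $\sqrt{m}+t$ of $\sqrt{n}$, with probability at least $1-2e^{-t^2/2}$ \citep[Thm.~II.13]{davidson}. So for $\Sigma_d=I/(d-k)$ and $m/d\to0$, we have $\norm{XX^\top-I}\stackrel{P}{\to}0$. The tail $X^\top(XX^\top)^{-1}[\ba(\bv)]_+$ completes $\bv$ to an interpolator, and every tail that does so has $\norm{X\bw_{|d-k}}\geq\norm{[\ba(\bv)]_+}$. Therefore, as in \citet[Thm.~3]{shamir}, uniformly in $\bv$,
\begin{equation}\label{eq:completion}
\min\left\{\norm{\bw_{|d-k}}^2:\bw\text{ is an interpolator},~\bw_{|k}=\bv\right\}=(1+o_P(1))\,m\hat{L}(\bv).
\end{equation}
We also use that halfspaces in $\reals^k$ have finite VC dimension, so their empirical frequencies converge uniformly to their probabilities.

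\emph{Proposition~\ref{prop:upper}.} Only flipped examples contribute to $\hat{L}(\bv^*/\gamma)$, each at most $(1+1/\gamma)^2\leq4/\gamma^2$. Comparing $\hat{\bw}_d$ with the shortest completion of $\bv^*/\gamma$ gives $\norm{\hat{\bw}_d}^2/m\leq4p/\gamma^2+o_P(1)$. Hence $\norm{\bu(\hat{\bw}_d)}^2=O_P(m/d)$, and by \eqref{eq:completion}, $\hat{L}(\hat{\bw}_{d|k})\leq4p/\gamma^2+o_P(1)$.

Fix $\delta\in(0,1)$. The fraction of training examples with $y_i\bx_{i|k}^\top\hat{\bw}_{d|k}\leq\delta$ is at most $\hat{L}(\hat{\bw}_{d|k})/(1-\delta)^2$. By Chebyshev's inequality for the tail, and uniform convergence for the head,
\[
\err(\hat{\bw}_d)~\leq~\frac{\Pr(y\bx_{|k}^\top\hat{\bw}_{d|k}\leq\delta)}{1-p}+\frac{\norm{\bu(\hat{\bw}_d)}^2}{\delta^2}~\leq~\frac{8p}{(1-\delta)^2\gamma^2}+o_P(1).
\]
Since $\delta$ is arbitrary, the proposition follows.

\emph{Proposition~\ref{prop:benign}.} In the second case, with high probability the training tails are distinct basis vectors. The sparsest completion of a head $\bv$ then has exactly $|\{i:y_i\bx_{i|k}^\top\bv<1\}|$ non-zero entries. So in both cases, the head $\hat{\bv}$ minimizes this count over a set containing $\bv^*/\gamma$. By uniform convergence, $\Pr(y\bx_{|k}^\top\hat{\bv}<1)\leq p+o_P(1)$. The left side is at least $p+(1-2p)\Pr(\bar{y}\bx_{|k}^\top\hat{\bv}<1)$, so $\Pr(\bar{y}\bx_{|k}^\top\hat{\bv}<1)\stackrel{P}{\to}0$.

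It remains to bound the probability that the tail changes a test prediction by at least $1$. In the first case, this is at most $\norm{\bu(\hat{\bw}_d)}^2=O_P(m/d)$, by \eqref{eq:completion}. In the second case, it is at most $m/(d-k)$. Both tend to $0$.

\end{document}
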